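\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Expm}{Expm}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Steps Without Convergence:\\ Limits of Cyclic Tangent Subspace Descent\\ on the Orthogonal Procrustes Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gutman and Ho-Nguyen test tangent subspace descent (TSD) on the orthogonal Procrustes problem by cycling through Givens rotations with exact line search. We show that this algorithm need not approach a stationary point, whichever cyclic order is used. For every $n\ge21$ and every order, it fails from some starting point on a nonsingular instance, although each line search has a unique solution. With rank-deficient data, and with no move made in the one plane where the objective is constant, it fails from an open set of starting points. We prove this for an explicit $2\times7$ integer instance under the row-cyclic order, and for every order when $n$ is large. We also determine the worst-case linearized rate at a minimizer for nonsingular data. For $n\ge50$, every cyclic order loses a factor $\Theta(n^2)$ against the rate guaranteed by random selection.
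\end{abstract}

\section{Introduction}\label{sec:intro}

Given $A,B\in\R^{d\times n}$, the orthogonal Procrustes problem is
\begin{equation}\label{eq:problem}
f^*=\min_{Y\in O_n}\left\{f(Y):=\|AY-B\|_F^2\right\},
\end{equation}
where $O_n$ is the manifold of orthogonal matrices. Up to a constant, $f$ is the restriction of a linear function. Gutman and Ho-Nguyen \cite{GH} use this problem to test tangent subspace descent (TSD), their extension of coordinate descent to Riemannian manifolds. They fix an order of the $m=n(n-1)/2$ pairs $i<j$, run through it repeatedly, and at each pair set
\begin{equation}\label{eq:update}
Y\leftarrow Y\Expm(-\theta H_{ij}),\qquad H_{ij}:=e_ie_j^\top-e_je_i^\top ,
\end{equation}
with $\theta$ chosen to minimize $f$ \cite[Proposition 6.3]{GH}. We call this algorithm \emph{exact TSD}.

There are good reasons to expect convergence. The selection rule is gap ensuring \cite[Theorem 6.1]{GH}, so with stepsizes given by block smoothness constants the gradient tends to zero \cite[Theorem 4.5]{GH}. An exact step decreases $f$ at least as much as such a step does. In the experiments of \cite{GH}, exact TSD also needs far fewer cycles than Riemannian gradient descent.

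This paper shows that neither the convergence theorem nor the observed speedup extends to a general guarantee for exact TSD. Our key observation is that an exact step can turn by nearly $\pi$ in return for an arbitrarily small gain. Two such turns per sweep can reverse a column just before each rotation that would have corrected it. The remaining columns converge geometrically, and their error supplies the small gains that trigger the turns.

\subsection{Contributions and Related Work}

All our results concern exact arithmetic. They are as follows.
\begin{itemize}
\item For every $n\ge21$ and every order, there is a nonsingular instance and a starting point for which the gradient stays bounded away from zero, and every line search has a unique solution (Theorem \ref{thm:nonsingular}).

\item We give a \emph{trapping condition} under which exact TSD fails from an open set, and hence with positive probability from a Haar-random start (Theorem \ref{thm:trap}). These instances are rank deficient. Along one pair $f$ is constant and no move is made, while all other line searches have unique solutions. Under the row-cyclic order the condition holds for
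\begin{equation}\label{eq:instance}
A=\begin{bmatrix}-1&0&0&2&2&0&0\\ 1&1&0&0&0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&0&2&2&0&0\\ 1&1&0&0&0&0&1\end{bmatrix}.
\end{equation}
On the open set the objective decreases to $4$, while $f^*<0.34$ (Example \ref{ex:seven}). For large $n$, every order admits an instance satisfying the condition (Theorem \ref{thm:every}).

\item For $n\ge50$, we exhibit one family of nonsingular instances on which the linearized rate of exact TSD is, for every order, $\Omega(n)$ times worse than that of gradient descent and $\Omega(n^2)$ times worse than that of random selection. A bound valid for all nonsingular instances shows that the factor $n^2$ is sharp (Theorem \ref{thm:rate}).
\end{itemize}

Powell \cite{Powell} constructed functions on $\R^3$ for which exact cyclic coordinate descent approaches a loop of non-stationary points. His functions are built for the purpose, whereas in \eqref{eq:problem} only the coefficients of a linear function are free. The idea that large rotations can hide an entry from a cyclic sweep goes back to the analysis of the Jacobi eigenvalue method by Forsythe and Henrici \cite{FH}. Jacobi-type methods for general objectives are commonly safeguarded by a gradient test or a proximal term \cite{IAV,LUC}. Won, Zhou and Lange \cite{WZL} describe an oscillation of block ascent for problems with several orthogonal matrices, which is caused by non-unique block solutions.

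Shalit and Chechik \cite{SC} analyze randomly chosen rotations, and Han, Jawanpuria and Mishra \cite{HJM} analyze random and cyclic gradient steps on several matrix manifolds. Our examples are consistent with these results and with \cite[Theorem 4.5]{GH}. They do contradict \cite[Theorem 4.6]{Xu}, which asserts that exact cyclic Givens descent for Stiefel least squares has only stationary limit points. That setting contains ours as the minimization of $\|X-B^\top A\|_F^2$ over $X=Y^\top$. The argument there assumes that the iterates at which different pairs are processed share a limit point.

Section \ref{sec:rate} adapts an idea of Sun and Ye \cite{SY}, who use a matrix with constant off-diagonal entries and oscillating eigenvectors to separate cyclic from randomized coordinate descent. Their Hessian cannot arise from \eqref{eq:problem}, whose Hessian is sparse. We show that the part belonging to a single index suffices, in any order.

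\subsection{Outline}

Section \ref{sec:prelim} describes the exact step. Section \ref{sec:nonsingular} gives the nonsingular counterexample, which shows the mechanism in its simplest form. Section \ref{sec:open} introduces the trapping condition, proves failure on an open set, and verifies the condition in examples. Section \ref{sec:rate} treats local rates. Two auxiliary results appear in Appendix \ref{sec:appendix}.

\section{Exact Steps on the Orthogonal Manifold}\label{sec:prelim}

Let $u_i$ and $v_i$ be the $i$-th columns of $B$ and $AY$, and let $G:=B^\top AY$, so that $g_{ij}=\ip{u_i}{v_j}$. Then
\[
f(Y)=\|A\|_F^2+\|B\|_F^2-2\Tr G,\qquad \|\nabla f(Y)\|_F=\|G-G^\top\|_F ,
\]
where $\nabla f$ is the Riemannian gradient. The update \eqref{eq:update} acts by
\begin{equation}\label{eq:rotation}
(v_i,v_j)\leftarrow(v_i\cos\theta+v_j\sin\theta,\ v_j\cos\theta-v_i\sin\theta).
\end{equation}
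Along this circle, $\Tr G$ is a constant plus $\alpha\cos\theta+\beta\sin\theta$. Thus the exact step is given by
\begin{equation}\label{eq:exact}
(\cos\theta,\sin\theta)=\frac{(\alpha,\beta)}{\sqrt{\alpha^2+\beta^2}},\qquad \alpha:=g_{ii}+g_{jj},\quad \beta:=g_{ij}-g_{ji}.
\end{equation}
The step is symmetric in $i$ and $j$. It is the unique minimizer on the circle unless $\alpha=\beta=0$. In that case $f$ is constant on the circle and the iterate stays put, as it does in any TSD step with zero projected gradient.

A step is \emph{regular} at a point if $\alpha>0$ and $\beta=0$ there. It then fixes the point and is smooth nearby. To first order, it is the small rotation $\theta=\beta/\alpha$ that cancels $\beta$.

An \emph{order} lists each of the $m$ pairs once, and a \emph{sweep} is one pass through the list. The \emph{row-cyclic} order is $(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n)$. The \emph{star} of an index is the cyclic sequence in which it meets the other $n-1$ indices. We write $y[k]$ for the $k$-th coordinate of a vector $y$.

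\section{Failure with Nonsingular Data}\label{sec:nonsingular}

We use three copies of a $3\times3$ problem, each with a diagonal entry that tends to zero. Whenever two of these entries meet, both are negative, so the exact step negates both columns.

\begin{theorem}\label{thm:nonsingular}
Let the order be arbitrary with $n\ge21$, or row-cyclic with $n\ge9$. There are a nonsingular $A\in\{0,\pm1,2\}^{n\times n}$ and a point $Y^0\in O_n$ such that, for $B=I_n$, every line search of exact TSD from $Y^0$ has a unique solution and every iterate satisfies $\|\nabla f\|_F\ge4$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:nonsingular}]
We first find three disjoint triples $(a_k,j_k,j_k')$, $k=1,2,3$, such that in the star of $a_k$ the other two $a$'s separate $j_k$ from $j_k'$. For the row-cyclic order take $(1,5,9)$, $(4,8,3)$ and $(7,2,6)$. For a general order, draw distinct $a_1,a_2,a_3$ uniformly. In the star of $a_k$, the other two are at cyclic distance at most $2k-1$ with probability at most $2(2k-1)/(n-2)$. These bounds sum to $18/(n-2)<1$. Hence for some draw and all $k$, both arcs in the star of $a_k$ have at least $2k-1$ interior elements, and we can choose the $j_k,j_k'$ greedily for $k=1,2,3$.

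Fix one triple $(a,j,j')$. After exchanging $j$ and $j'$ if necessary, its pairs occur in the cyclic order $(a,j),(a,j'),(j,j')$. Consider the \emph{model dynamics} on a $3\times3$ matrix indexed by $(a,j,j')$. It takes exact steps at these three pairs, and negates column $a$ whenever $a$ meets another $a_k$. Write the matrix as $G_0\Expm(Z)\diag(\pm1,1,1)$, where
\[
G_0=\begin{bmatrix}0&1&1\\-1&1&1\\1&1&2\end{bmatrix},\qquad
Z=\begin{bmatrix}0&-x&-y\\x&0&-z\\y&z&0\end{bmatrix},\qquad \det G_0=1 .
\]
By the separation property, we can choose the initial sign so that the sign is always $-$ at $(a,j)$ and $+$ at $(a,j')$. All three steps are then regular at $Z=0$. Cancelling $\beta$ to first order gives, respectively,
\[
x\leftarrow-y-z,\qquad y\leftarrow-(x+z)/2,\qquad z\leftarrow(x+y)/3 .
\]
Their composition sends $(x,y,z)$ to $(-y-z,\ y/2,\ -y/6-z/3)$. So the linearized sweep has eigenvalues $1/2$, $-1/3$ and $0$, wherever in the cycle it begins.

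The dominant solution equals $2^{-t}(-8,5,-1)$ before the update of $x$, and $2^{-t}(-4,5,-1)$ after it. To first order $g_{aa}=\pm(x+y)$. Along this solution, $g_{aa}$ equals $-3\cdot2^{-t}$ just before the sign changes to $-$, and $-2^{-t}$ just before it changes back. Start the model dynamics at $\delta$ times this solution, with $\delta>0$ small. By induction and Lemma \ref{lem:dominant}, it follows the scaled solution forever with relative error $O(\delta)$. In particular, $g_{aa}<0$ just before every negation.

Let $A$ be block diagonal, with a block $G_0\diag(\pm1,1,1)$ on each triple and a block $1$ on every other index. Let $Y^0$ be the block diagonal rotation that puts each triple at the starting point just described. We claim that $G=AY$ stays block diagonal and that each triple follows its model dynamics. Indeed, a pair joining two blocks has $\beta=0$. If it consists of two of the $a_k$, then $\alpha<0$, and the unique exact step is $\theta=\pi$. Otherwise $\alpha\ge1-O(\delta)$, and the unique exact step is $\theta=0$.

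For either sign, each triple contributes $8-O(\delta)$ to $\|G-G^\top\|_F^2$. This gives the gradient bound.
\end{proof}

The iterates in this proof are exactly block diagonal. Near the limit, a perturbation of $\beta$ at a turn is divided by the vanishing quantity $\alpha$, so the proof says nothing about nearby starting points. The next construction damps such perturbations faster than the turns amplify them.

\section{Failure on an Open Set}\label{sec:open}

Section \ref{sec:trap} states the trapping condition and proves that it forces failure on an open set. Section \ref{sec:examples} verifies it for \eqref{eq:instance} and for arbitrary orders.

\subsection{An Attracting Cycle via the Trapping Condition}\label{sec:trap}

Let $d\ge2$. We divide the indices into a \emph{probe} $a$, two \emph{null} indices $b_1,b_2$, and \emph{helpers}. Each helper $i$ has a class $c(i)\in\{1,\ldots,d\}$, and every class contains a helper. The probe and the helpers are called \emph{active}, and have weights $w_i>0$. The columns of $B$ are
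\[
u_a=\sqrt{w_a}\,(e_1+e_2),\qquad u_{b_1}=u_{b_2}=0,\qquad u_i=\sqrt{w_i}\,e_{c(i)}\ \text{ for helpers } i .
\]
We call the steps $(a,b_1)$ and $(a,b_2)$ \emph{switches}. They cut the cyclic order into two periods. Suppose that $a$ meets all helpers of class $1$ in one of them, called period $1$, and all helpers of class $2$ in the other, called period $2$. The \emph{reference cycle} is
\[
v_i=u_i\ \ (i\neq a),\qquad v_a=\sqrt{w_a}\,(e_k-e_{3-k})\ \text{ during period } k .
\]
Let $A$ be its value at the start of a sweep. Along the reference cycle $g_{aa}=0$, and every step is regular except for the switches and $(b_1,b_2)$. At $(b_1,b_2)$ we have $\alpha=\beta=0$ for all $Y$, so that step never moves. The cycle has objective value $4w_a$. None of its points is stationary, because during period $k$ a helper $i$ of class $3-k$ has $g_{ai}-g_{ia}=2\sqrt{w_aw_i}$.

Let $W$ be the matrix of active columns of $AY$, and $W^*$ that of $A$. The \emph{reduced sweep} acts on $W$. It takes the exact step at each pair of active indices, replaces each switch by $v_a\leftarrow-v_a$, and skips all other pairs. It is smooth near $W^*$, fixes $W^*$, and preserves $WW^\top$. Hence its derivative $\Lambda$ at $W^*$ preserves
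\[
T:=\{\Xi:\ \Xi W^{*\top}+W^*\Xi^\top=0\}=\{W^*Z:\ Z=-Z^\top\}.
\]
The two descriptions of $T$ agree because $W^*$ has full row rank.

\begin{assumption}[Trapping Condition]\label{ass:trap}
The data have the form above, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item In the star of $a$, the indices $b_1,b_2$ separate class $1$ from class $2$.
\item The star of each null index, read starting from $a$, contains a subsequence of helpers with classes $1,2,1$ or $2,1,2$.
\item The map $\Lambda|_T$ has an algebraically simple eigenvalue $\lambda\in(0,1)$, and its other eigenvalues have smaller modulus. For some corresponding eigenvector $\xi$, the value of $g_{aa}$ just before each switch of the reduced sweep has negative derivative at $W^*$ in the direction $\xi$.
\end{enumerate}
\end{assumption}

Part (iii) makes the switches turn by nearly $\pi$. Part (ii) provides the damping. When the active columns have error $\eps$, a switch amplifies a null column by about $1/\eps$, and each change of class then shrinks it by about $\eps$.

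\begin{theorem}[Failure on an Open Set]\label{thm:trap}
Under Assumption \ref{ass:trap}, every neighborhood of $I_n$ in $O_n$ contains a nonempty open set of starting points for which exact TSD behaves as follows. Throughout sweep $t$, the matrix $AY$ is within $O(\lambda^t)$ of the reference cycle. Every line search other than $(b_1,b_2)$ has a unique solution. In particular, $f$ decreases to $4w_a$ and no limit point is stationary.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
Number the sweeps $t=0,1,\ldots$, let $W_t$ be the value of $W$ at the start of sweep $t$, and put $\eps_t:=\delta\lambda^t$. Choose $\kappa,\sigma>0$ so that both derivatives in (iii) are less than $-2\kappa$ in every direction within distance $\sigma$ of $\xi$. For $\sigma'\in(0,\sigma)$, consider the open set of starting points with
\[
\|(W_0-W^*)/\delta-\xi\|<\sigma',\qquad \|v_{b_1}\|,\|v_{b_2}\|<\delta^3 .
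\]
Write $\xi=W^*Z$ with $Z$ skew-symmetric, and pad $Z$ with zeros at the null indices. For small $\delta$ the set contains $\Expm(\delta Z)$, so it meets any given neighborhood of $I_n$.

We take $\sigma'$ small and then $\delta$ small, and prove the following by induction over the steps.
\begin{enumerate}[label=(I\arabic*)]
\item $\|(W_t-W^*)/\eps_t-\xi\|<\sigma$.
\item Throughout sweep $t$, both null columns have norm at most $8w_a\eps_t/(\kappa\lambda)$.
\item Just before a switch in sweep $t$, the null column $y$ involved has $|y[1]|,|y[2]|\le\eps_t^2$, and $|y[k]|\le\eps_t^{3/2}$ for $k\ge3$.
\end{enumerate}
We abbreviate $\eps_t$ to $\eps$. Constants in $O(\cdot)$ do not depend on $t$, $\delta$ or $\sigma'$.

\emph{Active columns.} We claim that each step of sweep $t$ acts on $W$ as the reduced step does, up to an error $O(\eps^2)$. If this holds for the earlier steps of the sweep, then by (I1) the active columns are within $O(\eps)$ of the reference cycle, and within $O(\eps^2)$ of the linearized reduced trajectory from $W_t$.

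A step between two active indices is the reduced step. A step between a helper and a null index has $\alpha$ bounded below and $\beta=O(\eps)$ by (I2), so it changes the helper column by $O(\eps^2)$. At a switch, (I1) and (I3) give
\[
\alpha=g_{aa}\le-\kappa\eps,\qquad |\beta|=|\ip{u_a}{y}|\le2\sqrt{w_a}\,\eps^2 .
\]
Hence
\begin{equation}\label{eq:switch}
|\sin\theta|\le2\sqrt{w_a}\,\eps/\kappa,\qquad \cos\theta=-1+O(\eps^2),
\end{equation}
and $v_a$ becomes $-v_a+O(\eps^2)$. This proves the claim. In all three cases $\alpha\neq0$, so the line search has a unique solution.

\emph{Null columns.} By \eqref{eq:rotation}, \eqref{eq:switch} and (I3), just after a switch the null column satisfies
\begin{equation}\label{eq:after}
\|y\|\le4w_a\eps/\kappa,\qquad y[k]=O(\eps^{3/2})\quad(k\ge3).
\end{equation}
Here we used $\|v_a\|=\sqrt{2w_a}+O(\eps)$ and $v_a[k]=O(\eps)$ for $k\ge3$. Before its next switch, which is in sweep $t+1$, the column meets each helper once. The step with helper $i$ replaces $y$ by
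\[
y^+=\frac{g_{ii}\,y-\ip{u_i}{y}\,v_i}{\sqrt{g_{ii}^2+\ip{u_i}{y}^2}} .
\]
Since $v_i[k]=O(\eps)$ for $k\ne c(i)$, we obtain
\begin{equation}\label{eq:damp}
y^+[c(i)]=0,\qquad |y^+[k]|\le|y[k]|+O(\eps)\,|y[c(i)]|\quad(k\ne c(i)).
\end{equation}
Thus $\|y\|$ grows by a total factor $1+O(\eps)$, which gives (I2). The second bound in \eqref{eq:after} also persists.

Suppose that the subsequence in (ii) is $1,2,1$; the other case is symmetric. By \eqref{eq:damp}, from its first helper onward $y[1]=O(\eps^2)$. From its second helper onward $y[2]=O(\eps^{5/2})$, and from its third onward $y[1]=O(\eps^{5/2})$. For $k\ge3$, we have $y[k]=O(\eps^2)$ from the first helper of class $k$ onward. As $\eps_{t+1}=\lambda\eps$, this gives (I3) at the next switch. Before its first switch a null column is $O(\delta^3)$, again by \eqref{eq:damp}, so (I2) and (I3) hold there too.

\emph{The next sweep.} Put $\Xi:=W_t-W^*$, and let $z_t$ be its orthogonal projection onto $T$. Since $(AY)(AY)^\top=AA^\top$,
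\[
\Xi W^{*\top}+W^*\Xi^\top=-\Xi\Xi^\top-v_{b_1}v_{b_1}^\top-v_{b_2}v_{b_2}^\top=O(\eps^2).
\]
Therefore $\Xi=z_t+O(\eps^2)$. The claim on active columns now gives $W_{t+1}-W^*=\Lambda z_t+O(\eps^2)$, and so $z_{t+1}=\Lambda z_t+O(\eps^2)$. By Lemma \ref{lem:dominant},
\[
\|(W_{t+1}-W^*)/\eps_{t+1}-\xi\|=O(\sigma'+\delta),
\]
which is less than $\sigma$ for small $\sigma'$ and $\delta$. This is (I1) for $t+1$.
\end{proof}

\subsection{Examples}\label{sec:examples}

To verify (iii) we need the linearized steps. For an active index $i$, let $\sqrt{w_i}\,h_i$ be the first-order deviation of $v_i$ from the reference cycle. Define $R_1,R_2$ by
\[
h_a[k]=R_k,\qquad h_a[3-k]=-R_{3-k}\qquad\text{during period }k .
\]
Switches leave $R_1$ and $R_2$ unchanged. During period $k$, to first order,
\begin{equation}\label{eq:gaa}
g_{aa}=w_a(R_k-R_{3-k}).
\end{equation}

\begin{lemma}\label{lem:linear}
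The linearized steps between active indices are as follows.
\begin{enumerate}
\item A step between helpers $i,j$ replaces both $h_i[c(j)]$ and $h_j[c(i)]$ by their mean with weights $w_i,w_j$.
\item Let $i$ be a helper, let $\Delta:=h_i[1]+h_i[2]-h_a[c(i)]$, and suppose that $(a,i)$ occurs during period $k$. This step adds $\Delta e_{c(i)}$ to $h_a$ and subtracts $(w_a/w_i)\Delta(e_k-e_{3-k})$ from $h_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
In the first case $\alpha=w_i+w_j$ on the reference cycle, and to first order $\beta=\sqrt{w_iw_j}\,(h_j[c(i)]-h_i[c(j)])$. In the second case $\alpha=w_i$ and $\beta=\sqrt{w_aw_i}\,\Delta$. Substitute $\theta=\beta/\alpha$ in \eqref{eq:rotation}.
\end{proof}

So the helpers average their errors, and the probe records the error of the last helper it met in each class. By \eqref{eq:gaa}, the sign condition in (iii) asks that the values recorded at the ends of successive periods decrease.

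\begin{example}[A $2\times7$ Instance]\label{ex:seven}
Consider \eqref{eq:instance} with the row-cyclic order. The probe is $1$, with weight $1$, and the null indices are $3,6$. Class $1$ consists of $4,5$ with weight $4$, and class $2$ consists of $2,7$ with weight $1$. Part (i) is immediate. Part (ii) holds since both null indices see the classes $2,1,1,2$.

For a helper $i$ write $l_i:=h_i[c(i)]$ and $s_i:=h_i[3-c(i)]$. The equations of $T$ are
\[
R_1+4l_4+4l_5=0,\qquad R_2+l_2+l_7=0,\qquad s_2+4s_4+4s_5+s_7=R_1+R_2 .
\]
The reduced sweep ends with $(2,4),(2,5),(2,7),(4,5),(4,7),(5,7)$. By Lemma \ref{lem:linear}, $\Lambda$ therefore maps $T$ into the three-dimensional subspace with coordinates $(x,y,r):=(s_2,s_4,R_1)$ on which
\[
s_5=s_7=\frac{4x+y}{5},\qquad R_2=5x+5y-r,\qquad l_4=l_5=-\frac r8,\qquad l_2=l_7=-\frac{R_2}{2}.
\]
Starting from this subspace, the steps of the probe give the following values. All decimals are exact.
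\begin{align*}
(1,2):&\quad s_2=-5.5x-7.5y+1.5r, & R_2&=-1.5x-2.5y+0.5r,\\
(1,4):&\quad s_4=1.25y-0.28125r, & R_1&=y-0.125r,\\
(1,5):&\quad s_5=x, & R_1&=0.8x+0.2y-0.125r,\\
(1,7):&\quad s_7=0.6x+0.4y.
\end{align*}
The step $(2,4)$ then sets $s_2=s_4=-1.1x-0.5y+0.075r$. The steps $(2,5)$ and $(4,7)$ produce the new $x$ and $y$. Thus $\Lambda$ acts on $(x,y,r)$ by
\[
\begin{bmatrix}0.58&-0.1&0.015\\-0.76&-0.32&0.06\\0.8&0.2&-0.125\end{bmatrix},
\]
whose characteristic polynomial is $\zeta^3-0.135\zeta^2-0.3181\zeta-0.0225$. Its signs at $-0.5$, $-0.2$, $0$, $0.66$, $0.67$ are $-,+,-,-,+$. So there is a simple dominant eigenvalue $\lambda\in(0.66,0.67)$, with eigenvector
\[
(x,y,r)=(\lambda^2+0.445\lambda+0.028,\ \ -0.76\lambda-0.047,\ \ 0.8\lambda+0.104).
\]
By \eqref{eq:gaa}, the derivatives of $g_{11}$ before the switches $(1,3)$ and $(1,6)$ are
\begin{align*}
-1.5x-2.5y-0.5r&=-1.5\lambda^2+0.8325\lambda+0.0235<-0.08,\\
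2.3x+2.7y-0.625r&=2.3\lambda^2-1.5285\lambda-0.1275<-0.11 .
\end{align*}
This proves (iii). By Theorem \ref{thm:trap}, on an open set of starting points $f$ decreases to $4$, and the gradient norm at the end of a sweep tends to $8$.

The nonzero singular values of $B^\top A$ satisfy $\sigma_1^2+\sigma_2^2=88$ and $\sigma_1\sigma_2=26$. At a stationary point $G$ is symmetric, so $\Tr G=\pm\sigma_1\pm\sigma_2$. The two lowest critical values are therefore $f^*=24-2\sqrt{140}<0.34$ and $12$. Since $f(I_7)=4$, any descent method with stationary limit points solves this instance from every start near $I_7$.
\end{example}

\subsubsection{Arbitrary orders}

For a general order we use Ramsey theory to find nine indices that are ordered in a standard way. We then choose the weights so that the other indices have little effect.

\begin{theorem}\label{thm:every}
There is an absolute constant $n_0$ such that, for every $n\ge n_0$ and every order, some $A,B\in\R^{d\times n}$ with $d<n$ satisfy Assumption \ref{ass:trap}. On this instance, exact TSD has no stationary limit point for a nonempty open set of starting points.
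\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:every}]
By Proposition \ref{prop:leeb}, we can label nine indices $1,\ldots,9$ so that their pairs $i<j$ occur in increasing order of one of the four keys below. We assign roles as shown.
\[
\begin{array}{c|l|l|l}
\text{key}&\text{star of }i&\text{roles of }1,2,\ldots&\text{order of six pairs}\\\hline
10i+j&1,\ldots,i-1,i+1,\ldots,9&a,q,b_1,p',p,b_2,q'&aq,\ ap,\ p'q,\ pq,\ p'q',\ pq'\\
10j+i&1,\ldots,i-1,i+1,\ldots,9&a,q,b_1,p',p,b_2,q'&aq,\ p'q,\ ap,\ pq,\ p'q',\ pq'\\
10i-j&1,\ldots,i-1,9,\ldots,i+1&p',p,b_1,q',q,b_2,\ell,a,\ell'&p'q,\ p'q',\ ap,\ pq,\ pq',\ aq\\
10j-i&i-1,\ldots,1,i+1,\ldots,9&b_2,p,p',b_1,q,q',a,\ell&p'q,\ pq,\ p'q',\ pq',\ aq,\ ap
\end{array}
\]
The \emph{core} helpers are $p,p'$, of class $1$ and weight $4$, and $q,q'$, of class $2$ and weight $1$. The \emph{light} helpers $\ell,\ell'$ have weight $\eta$. Their class is $1$ in the third row and $2$ in the fourth. The probe has weight $\eta^2$. Each index without a role is a \emph{heavy} helper of weight $1/\eta$, in a class of its own.

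The second and third columns of the table give (i) and (ii). They also show that $p$ is the last helper of class $1$ met by $a$ in period $1$, and $q$ the last of class $2$ in period $2$. It remains to prove (iii) for small $\eta>0$.

Group the helper variables $h_i[k]$ by the unordered pair of classes $\{c(i),k\}$. The space $T$ has one equation per group. It says that the weighted mean of the group vanishes, up to terms in $h_a$ with coefficients $O(\eta^2)$. As $\eta\to0$ these equations tend to independent equations, so $T$ tends to a subspace $T_0$ of the same dimension. By Lemma \ref{lem:linear}, each linearized step also has a limit in the variables $h$. In the limit the probe affects no helper. In a step between helpers of different kinds, the lighter one copies the heavier one. Let $\Lambda_0$ be the limiting sweep on $T_0$.

In a group containing heavy variables, the one or two heavy variables sum to zero. The whole group therefore vanishes after one sweep. So do the core variables of the groups $\{1,1\}$ and $\{2,2\}$.

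The core variables of the group $\{1,2\}$ have weighted mean zero. By the last column of the table, they are averaged alternately along the matchings $\{pq,p'q'\}$ and $\{pq',p'q\}$. After a matching, the pair containing $p$ has some value $s$ and the other pair has value $-s$. The next matching replaces $s$ by $(4s-s)/5=3s/5$.

Each light variable is overwritten by a core or heavy variable in every sweep. If the step $(\ell,\ell')$ exists, both variables it averages are overwritten between its consecutive occurrences. Each coordinate of $h_a$ is also overwritten in every sweep, by helper variables. Hence after finitely many sweeps the whole state is a linear function of $s$. It follows that $\Lambda_0$ has the simple eigenvalue $9/25$, and that all its other eigenvalues are zero.

Take the eigenvector with $s>0$. In every row of the table, $ap,pq,aq$ occur in this cyclic order. Among the four matching steps, the last one involving $p$ before $ap$ is $pq'$, and the last one involving $q$ before $aq$ is $pq$. So if $ap$ records $R_1=s$, the following $aq$ records $R_2=3s/5$, and the following $ap$ records $R_1=9s/25$. By \eqref{eq:gaa}, $g_{aa}/w_a$ is negative before both switches.

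A simple real eigenvalue and its eigenvector depend continuously on a real matrix. Strict dominance and the two strict inequalities therefore persist for small $\eta>0$. This proves (iii), and Theorem \ref{thm:trap} applies.
\end{proof}

\section{Local Rates for Every Cyclic Order}\label{sec:rate}

We now ask how fast exact TSD is near a minimizer $Y^*$. Suppose that $B^\top A$ is nonsingular, so that $S:=B^\top AY^*$ is positive definite. In the coordinates $Y=Y^*\Expm(-\sum_e z_eH_e)$, indexed by pairs $e$,
\[
f(Y)=f^*+z^\top Qz+O(\|z\|^3),\qquad Q_{ee'}:=\Tr(H_e^\top SH_{e'}).
\]
We consider the linearized steps $z_e\leftarrow z_e-\omega(Qz)_e/Q_{ee}$ with $\omega\in(0,2)$. Exact TSD has $\omega=1$. When the diagonal of $Q$ is constant, the other values of $\omega$ describe TSD with a common constant stepsize. Let $\varrho_\omega$ be the spectral radius of the linearized sweep.

Let $\hat Q$ be $Q$ scaled symmetrically to unit diagonal, and let $\nu$ be its smallest eigenvalue. A linearized exact step at a uniformly random pair multiplies the expectation of $z^\top Qz$ by at most $1-\nu/m$. Thus $m$ random steps multiply it by at most $e^{-\nu}$, and $(1-\varrho_\omega)/\nu$ compares a cyclic sweep with this guarantee.

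\begin{theorem}\label{thm:rate}
The following hold for every order.
\begin{enumerate}
\item If $B^\top A$ is nonsingular, then $1-\varrho_1\ge\nu/(8n^2)$.
\item Let $n\ge50$, $B=I_n$ and $A=\eps I_n+(1-\eps)\one\one^\top$ with $\eps\in(0,1)$. Then $\nu=\eps$ and
\[
\limsup_{\eps\to0}\frac{1-\varrho_1}{\nu}\le\frac{200}{n^2},\qquad
\limsup_{\eps\to0}\frac{1-\varrho_\omega}{\nu}\le\frac{10}{n}\quad\text{for each fixed }\omega\in(0,2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Index all matrices by the pairs in the given order.

1. Write $\hat Q=I+\hat L+\hat L^\top$ with $\hat L$ strictly lower triangular. The entries of $\hat Q$ have modulus at most $1$, and vanish for disjoint pairs. Each pair meets $2(n-2)$ others, so $\|I+\hat L\|\le2n$. In scaled coordinates, a sweep decreases $z^\top\hat Qz$ by the sum of the squared steps, which is
\[
\|(I+\hat L)^{-1}\hat Qz\|^2\ge\frac{\nu}{4n^2}\,z^\top\hat Qz .
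\]
Hence $\varrho_1^2\le1-\nu/(4n^2)$.

2. Here $Y^*=I_n$ and $Q=2\eps I+(1-\eps)N^\top N$, where $N$ has columns $e_i-e_j$ for $i<j$. The diagonal of $Q$ is $2$ and $\Ker N\neq\{0\}$, so $\nu=\eps$. Let $L$ be the strictly lower triangular part of $N^\top N$, let $\Omega:=(L-L^\top)/2$, and let $P$ be the orthogonal projection onto $\Ker N$. The linearized sweep is $I-M_\eps^{-1}Q$, where
\[
M_\eps:=\frac2\omega I+(1-\eps)L,\qquad M_0=\gamma I+\frac12N^\top N+\Omega,\qquad \gamma:=\frac2\omega-1>0 .
\]
Split the space as $\Ker N\oplus(\Ker N)^\perp$, and divide the first block row of $Q-\eps\zeta M_\eps$ by $\eps$. As $\eps\to0$, the determinant tends, as a polynomial in $\zeta$, to a nonzero multiple of
\[
\det\big(2I-\zeta(\gamma I+P\Omega P)\big)\big|_{\Ker N}.
\]
The skew-symmetric map $P\Omega P$ has the eigenvalue $\mathrm i\tau$, where $\tau:=\|P\Omega P\|$. By Hurwitz's theorem, the sweep has an eigenvalue $1-2\eps/(\gamma+\mathrm i\tau)+o(\eps)$. Therefore
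\[
\limsup_{\eps\to0}\frac{1-\varrho_\omega}{\eps}\le\frac{2\gamma}{\gamma^2+\tau^2}.
\]
The right side is at most $1/\tau$, and at most $2/\tau^2$ when $\omega=1$. It suffices to prove $\tau\ge n/10$.

Put $k:=n-1$. Let $\phi$ be the unit vector with entry $k^{-1/2}e^{2\pi\mathrm ir/k}$ at the $r$-th pair containing the index $1$, and zero at all other pairs. On these $k$ pairs $\Omega_{rr'}=\frac12\operatorname{sign}(r-r')$, and summing a geometric series gives $|\phi^*\Omega\phi|=\frac12\cot(\pi/k)$.

Since $NN^\top=nI-\one\one^\top$, we have $\psi:=\phi-P\phi=N^\top N\phi/n$. The entries of $\phi$ sum to zero. It follows that $\|\psi\|^2=\|N\phi\|^2/n=1/n$, and that $\psi=\phi/n$ on the pairs containing $1$. On each of the other $k(k-1)/2$ pairs, $\Omega\phi$ has modulus at most $k^{-1/2}$. Together with $\|\Omega\|\le n-2$, this gives
\[
|\psi^*\Omega\phi|\le\frac{|\phi^*\Omega\phi|}{n}+\frac1{\sqrt2},\qquad |\psi^*\Omega\psi|\le1 .
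\]
Using $\cot x\ge1/x-x/2$ for $0<x\le1$, we conclude that for $n\ge50$,
\[
\tau\ge|(\phi-\psi)^*\Omega(\phi-\psi)|\ge\Big(1-\frac2n\Big)\frac{\cot(\pi/k)}{2}-\sqrt2-1\ge\frac n{2\pi}-2.92\ge\frac n{10}.\qedhere
\]
\end{proof}

On this family the spectrum of $Q$ lies in $[2\eps,n]$. Linearized gradient descent with a suitable constant stepsize therefore contracts by $1-2\eps/n$ per iteration. For small $\eps$, the asymptotic cost of a constant-factor reduction is $O(1/\eps)$ batches of $m$ random rotations, $O(n/\eps)$ gradient steps, and $\Theta(n^2/\eps)$ sweeps of exact TSD. Each of these units costs $O(n^3)$ operations.

\section{Conclusion}\label{sec:conclusion}

The convergence proof in \cite{GH} uses two properties of a step: it decreases the objective sufficiently, and its length is bounded by a multiple of the projected gradient. Exact line search keeps the first and loses the second. We have shown that the second cannot be dropped, even for a linear objective on $O_n$, and that for large $n$ no fixed order and no Haar-random initialization makes up for it. Near a minimizer, every fixed order can be $\Omega(n^2)$ times slower than random selection in linearized rate.

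We mention two questions that remain. First, our open sets of starting points require rank-deficient data, and our nonsingular examples require special starting points. We do not know whether failure can occur on an open set of starting points with nonsingular data, or on an open set of data. Second, the constant $n_0$ in Theorem \ref{thm:every} comes from Ramsey's theorem and is very large, and it would be useful to know its true size.

\begin{thebibliography}{99}

\bibitem{FH} G.~E. Forsythe and P.~Henrici. The cyclic Jacobi method for computing the principal values of a complex matrix. \emph{Trans. Amer. Math. Soc.}, 94:1--23, 1960.

\bibitem{GMNPTV} D.~Gerbner, A.~Methuku, D.~T. Nagy, D.~P\'alv\"olgyi, G.~Tardos, and M.~Vizer. Tur\'an problems for edge-ordered graphs. arXiv:2001.00849.

\bibitem{GH} D.~H. Gutman and N.~Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. arXiv:1912.10627. Numbering follows the version of June 2020.

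\bibitem{HJM} A.~Han, P.~Jawanpuria, and B.~Mishra. Riemannian coordinate descent algorithms on matrix manifolds. arXiv:2406.02225.

\bibitem{IAV} M.~Ishteva, P.-A. Absil, and P.~Van Dooren. Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.}, 34:651--672, 2013.

\bibitem{LUC} J.~Li, K.~Usevich, and P.~Comon. Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. arXiv:1702.03750.

\bibitem{Powell} M.~J.~D. Powell. On search directions for minimization algorithms. \emph{Math. Programming}, 4:193--201, 1973.

\bibitem{SC} U.~Shalit and G.~Chechik. Efficient coordinate-descent for orthogonal matrices through Givens rotations. arXiv:1312.0624.

\bibitem{SY} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

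\bibitem{WZL} J.-H. Won, H.~Zhou, and K.~Lange. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. arXiv:1811.03521.

\bibitem{Xu} X.~Xu. Givens rotations for Stiefel manifold optimization. arXiv:2612.00854, December 2026.

\end{thebibliography}

\appendix
\section{Auxiliary Results}\label{sec:appendix}

\begin{lemma}\label{lem:dominant}
Let $\Lambda$ be a linear map on a finite-dimensional normed space. Suppose that it has an algebraically simple eigenvalue $\lambda\in(0,1)$ with eigenvector $\xi$, and that its other eigenvalues have smaller modulus. There is a constant $C$, depending only on $\Lambda$ and the norm, with the following property. If $\eps_s=\delta\lambda^s$ with $\delta>0$, and $\|z_{s+1}-\Lambda z_s\|\le K\eps_s^2$ for $0\le s<t$, then
\[
\|z_t/\eps_t-\xi\|\le C\big(\|z_0/\delta-\xi\|+K\delta\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dominant}]
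The powers of $\Lambda/\lambda$ are uniformly bounded and fix $\xi$. We have
\[
\frac{z_t}{\eps_t}-\xi=\Big(\frac\Lambda\lambda\Big)^t\Big(\frac{z_0}\delta-\xi\Big)+\sum_{s<t}\Big(\frac\Lambda\lambda\Big)^{t-1-s}\frac{z_{s+1}-\Lambda z_s}{\eps_{s+1}},
\]
and $\sum_{s\ge0}K\eps_s^2/\eps_{s+1}=K\delta/(\lambda(1-\lambda))$.
\end{proof}

The next result is due to Leeb. A proof is given in \cite[Section 2.1, proof of Theorem 2.4]{GMNPTV}.

\begin{proposition}\label{prop:leeb}
For each $k$ there is $n_0$ with the following property. Given any linear order on the pairs of a set with at least $n_0$ elements, one can label $k$ of its elements $1,\ldots,k$ so that their pairs $i<j$ occur in increasing order of one of the keys $(k+1)i+j$, $(k+1)j+i$, $(k+1)i-j$ or $(k+1)j-i$.
\end{proposition}

\end{document}
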